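# THE LIMITS OF DIAGONAL CONCENTRATION: WORST-CASE GAUSS–NEWTON CURVATURE IN KRONECKER BASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Muon and SOAP rescale coordinates in a Kronecker product of two orthogonal bases. Recent work attributes part of their advantage to the fraction of Gauss–Newton curvature that such bases place on the diagonal. We ask how large a fraction can be guaranteed without Kronecker structure in the curvature. Consider an $m\times n$ weight matrix, $m\le n$, used at most $T\le m$ times per sample. We show that the worst-case squared diagonal Frobenius ratio in the best Kronecker basis has order

$$\max\{m^{-3/2},\ (Tm)^{-1},\ (T\sqrt n)^{-1}\},$$

except that the guarantee for the last term loses a factor $O(\log(2m/T))$. With $m$ or more uses per sample, the worst-case ratio is $\Theta(m^{-3/4})$ for every $n\ge m$, and rotating the larger side alone achieves it. For $n\le m^2$, we construct low-rank blocks on which every Kronecker basis is within a constant factor of the worst orthogonal basis. Finally, an explicit example shows that a recent bound for the population SOAP basis under Gaussian inputs has the optimal order, even among all Kronecker bases.

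## 1 INTRODUCTION

Muon (Jordan et al., 2024) and SOAP (Vyas et al., 2025) can be written as diagonal preconditioning in a basis $Q=V\otimes U$, with $U$ and $V$ orthogonal. Anonymous (2027) assess such a basis through the diagonal Frobenius ratio of a Gauss–Newton (GN) block $H$,

$$\rho_{\rm diag}(H^Q)=\frac{\|\mathrm{Diag}(Q^\top HQ)\|_F}{\|H\|_F}.$$

They observe that optimizer-induced bases raise this ratio. Their proofs of a gain assume that $H$ is a Kronecker product, or impose conditions that make it close to one. For an arbitrary block of dimension $d=mn$, their guarantee is the trace bound $\mathrm{tr}(H)/(\sqrt d\,\|H\|_F)$. This bound holds in every orthogonal basis and can be as small as $d^{-1/2}$.

We study how much more can be proved. The basis may depend on $H$ in any way, so our impossibility results cover every rule for choosing $U$ and $V$. The main conclusion is the following:

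> For a weight matrix shared across at least as many tokens as its smaller dimension $m$, some Kronecker basis always attains $\rho_{\rm diag}\ge m^{-3/4}$. No choice of Kronecker basis improves this guarantee by more than a constant factor.

The results behind it also cover weaker sharing.

1. **The worst case has three regimes.** Theorem 1 determines it in terms of the two dimensions and the sharing number. The bounds match up to constants in two regimes and up to a logarithm in the third. For rotation of the larger side alone, they always match up to constants.
2. **Greedy bases give the guarantees.** The main ingredient is that any $m$ positive semidefinite matrices, of any size, share an orthonormal basis that keeps a fraction $1/\sqrt m$ of their total squared Frobenius norm on the diagonal (Lemma 1). This order is optimal.
3. **Low rank does not ensure a gain.** Some $m\times m$ layers have GN blocks of rank at most $\lceil\sqrt m\rceil$ on which no Kronecker basis beats any orthogonal basis by more than a constant (Theorem 3). At this rank, the Kronecker-case theorem of Anonymous (2027) gives a gain of order $m^{3/4}$ over a random basis.
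4. **The Gaussian coupling bound is sharp.** With isotropic Gaussian inputs and curvature depending on $p$ input coordinates, $4\le p\le\sqrt n$, every Kronecker basis can leave relative off-diagonal norm of order $p/\sqrt n$ (Theorem 4).

## 2 RELATED WORK

**Kronecker bases and curvature.** George et al. (2018) show that keeping the diagonal is the Frobenius-optimal approximation in a given Kronecker basis. Thus $1-\rho_{\rm diag}^2$ is the squared relative error of their eigenvalue correction. Morwani et al. (2025) relate Shampoo to optimal Kronecker approximation, and Liu et al. (2025) separate basis choice from diagonal scaling. Eschenhagen et al. (2023) extend Kronecker factorization to shared weights. Lugherini & Hosseini (2026) find that cross-position terms dominate many measured Fisher blocks, and derive an error floor from their antisymmetric part. We determine how the worst case over all Kronecker bases scales with width and sharing.

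**Local measurements of bipartite states.** After normalization, our class of blocks is the real version of the states with Schmidt number at most $T$ (Terhal & Horodecki, 2000). The maximum of $\rho_{\rm diag}^2$ over Kronecker bases is the fraction of purity that local measurements can retain (Miranowicz et al., 2012). Its negative logarithm is a Rényi-2 measure of quantum correlation (Bosyk et al., 2016).

The closest earlier result is due to Piani et al. (2011). For von Neumann entropy on $m\times m$ systems, they show that the largest deficit is asymptotically $2\log m$ in general and $\log m$ for separable states. We borrow their strategy of combining random low-rank states with a net of bases, which builds on Hayden et al. (2006). The Frobenius problem requires different ranks, a fourth-moment estimate and new guarantees. For real states and real measurements, Theorem 1 gives the Rényi-2 values $\frac32\log m+O(1)$ and, for mixtures of product states, $\frac12\log m+O(\log\log m)$.

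**Joint diagonalization.** Lemma 1 concerns the objective of Cardoso & Souloumiac (1996). Glashoff & Bronstein (2013) bound it for nearly commuting matrices, and Wang et al. (2026) assume simultaneous diagonalizability in their analysis of Muon. Our lemma needs only positive semidefiniteness. Its selection rule is a form of complete pivoting.

## 3 A WORST-CASE VIEW OF DIAGONAL CONCENTRATION

### 3.1 PRELIMINARIES

**Notation.** The weight matrix is $W\in\mathbb R^{m\times n}$, and $d=mn$. By transposition we assume $m\le n$, except in Section 4.4. Vectorization is column-major, so $\mathrm{vec}(uv^\top)=v\otimes u$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $H^Q=Q^\top HQ$. The letters $C,c$ denote positive absolute constants, which may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide such constants.

**Gauss–Newton curvature.** For logits $f_W$ and average cross-entropy loss on $N$ samples, the GN block is

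$$H=\frac1N\sum_{a=1}^N J_a\big(\mathrm{Diag}(\pi_a)-\pi_a\pi_a^\top\big)J_a^\top.$$

Here $\pi_a$ is the predicted distribution on sample $a$, and $J_a$ is the transposed Jacobian of its logits with respect to $\mathrm{vec}(W)$.

### 3.2 CURVATURE UNDER WEIGHT SHARING

**Definition 1** (Blocks with sharing number $T$). The class $\mathcal C_T$ consists of all nonzero finite sums

$$H=\sum_k\mathrm{vec}(G_k)\mathrm{vec}(G_k)^\top,\qquad G_k\in\mathbb R^{m\times n},\quad \mathrm{rank}(G_k)\le T.\tag{1}$$

**Proposition 1** (Realizability). $\mathcal C_T$ is exactly the set of nonzero GN blocks of differentiable cross-entropy models in which $W$ affects each sample only through at most $T$ matrix–vector products. Each member arises in a two-class model that is linear in $W$.

An unshared layer has $T=1$, and a Transformer projection has $T$ equal to the sequence length. For $T\ge m$, the class contains every nonzero positive semidefinite matrix, so we take $1\le T\le m$.

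Let $u_i$ and $v_j$ be the columns of $U$ and $V$. Define

$$h(u,v)=\sum_k(u^\top G_kv)^2,\qquad h_{ij}=h(u_i,v_j),\qquad S(U,V)=\sum_{i,j}h_{ij}^2.$$

For orthogonal $U$ and $V$, the numbers $h_{ij}$ are the diagonal entries of $H^{V\otimes U}$. Hence

$$\rho_{\rm diag}(H^{V\otimes U})^2=\frac{S(U,V)}{\|H\|_F^2},\qquad \|H\|_F^2=\sum_{k,l}\langle G_k,G_l\rangle^2.\tag{2}$$

### 3.3 THE WORST-CASE RATIO

**Definition 2** (One-sided and two-sided worst-case ratios).

$$\rho_1=\inf_{H\in\mathcal C_T}\max_{V\in\mathcal O(n)}\rho_{\rm diag}(H^{V\otimes I}),\qquad \rho_2=\inf_{H\in\mathcal C_T}\max_{U\in\mathcal O(m),\,V\in\mathcal O(n)}\rho_{\rm diag}(H^{V\otimes U}).$$

The corresponding rates are

$$\theta_1=\max\Big\{\frac1{m^{3/2}},\frac1{Tm}\Big\},\qquad \theta_2=\max\Big\{\frac1{m^{3/2}},\frac1{Tm},\frac1{T\sqrt n}\Big\}.$$

**Theorem 1** (Worst-case diagonal concentration). For all integers $1\le T\le m\le n$,

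$$\theta_1\le\rho_1^2\le C\theta_1,\qquad \max\Big\{\theta_1,\ \frac1{4T\sqrt n\,\log_2(8m/T)}\Big\}\le\rho_2^2\le C\theta_2.$$

Table 1: The three regimes for two-sided rotation.

| Regime | Order of $\rho_2$ | Gap between the bounds | Basis giving the guarantee |
|---|---|---|---|
| $T\ge\sqrt m$ and $T\sqrt n\ge m^{3/2}$ | $m^{-3/4}$ | Constant | One-sided greedy |
| $T\le\sqrt m$ and $n\ge m^2$ | $(Tm)^{-1/2}$ | Constant | Gram eigenbasis |
| $n<m^2$ and $T\sqrt n<m^{3/2}$ | $T^{-1/2}n^{-1/4}$ | $O(\sqrt{\log(2m/T)})$ | Two-sided greedy |

The first row includes $T=m$ for every $n\ge m$. For square layers, full sharing therefore changes the worst-case exponent from $1/4$ to $3/4$. Appendix C.2 proves the theorem from the results below.

## 4 GUARANTEES AND OBSTRUCTIONS

### 4.1 GREEDY BASES RETAIN DIAGONAL CURVATURE

Among $m$ symmetric matrices, diagonalizing the largest retains a fraction $1/m$ of the total squared Frobenius norm. Positivity allows a quadratic improvement.

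**Lemma 1** (Joint diagonalization). For positive semidefinite $K_1,\dots,K_m\in\mathbb R^{n\times n}$, with $m$ and $n$ arbitrary, there is an orthonormal basis $v_1,\dots,v_n$ such that

$$\sum_{i,j}(v_j^\top K_iv_j)^2\ge\frac1{\sqrt m}\sum_i\|K_i\|_F^2.$$

The factor $1/\sqrt m$ is optimal up to an absolute constant, already when $n=m$.

**Theorem 2** (Three guarantees). Let $H\in\mathcal C_T$, with $1\le T\le m\le n$.

(1) For every $U$, some $V$ satisfies $\rho_{\rm diag}(H^{V\otimes U})^2\ge m^{-3/2}$.

(2) For every $U$, every eigenbasis $V$ of $R=\sum_kG_k^\top G_k$ satisfies $\rho_{\rm diag}(H^{V\otimes U})^2\ge(Tm)^{-1}$.

(3) Some pair $U,V$ satisfies $\rho_{\rm diag}(H^{V\otimes U})^2\ge\big(4T\sqrt n\log_2(8m/T)\big)^{-1}$.

When labels are drawn from the model, $R$ is the population right Gram matrix used by SOAP. Part (2) therefore makes that basis worst-case optimal, up to a constant, in the second regime. Its proof extends the purity inequality for separable states (Horodecki et al., 1996) to rank $T$.

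Part (1) requires only symmetric eigenvalue problems once the row blocks of $H$ are known. Part (3) maximizes over product vectors, and we make no efficiency claim for it. Appendix B gives the proofs.

**Observation 1:** A second rotation improves the worst case by at most a constant in the first two regimes. For square unshared layers, it raises the ratio from order $m^{-1/2}$ to order $m^{-1/4}$, up to a logarithm.

### 4.2 LOW-RANK CURVATURE ON WHICH NO ROTATION HELPS

Theorem 2 of Anonymous (2027) assumes $H=A\otimes B$. It concludes that a suitable gradient SVD basis exceeds the expected ratio of a Haar basis by a factor of at least $\sqrt{(d+2)/(3\,\mathrm{rank}H)}$. The assumption cannot be removed, even if the SVD basis is replaced by the best Kronecker basis.

**Theorem 3** (Uniformly unfavorable curvature). Let $1\le T\le m\le n\le m^2$. There is $H\in\mathcal C_T$ of rank at most $\lceil\theta_2d\rceil$ such that

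$$\max_{U,V}\rho_{\rm diag}(H^{V\otimes U})\le C\,\frac{\mathrm{tr}H}{\sqrt d\,\|H\|_F}\le C\min_{Q\in\mathcal O(d)}\rho_{\rm diag}(H^Q).$$

For $m=n=T$, the rank is at most $\lceil\sqrt m\rceil$, and the Kronecker-case formula would give a gain of order at least $m^{3/4}$. For $m=n$ and $T=1$, the rank is at most $\lceil m^{3/2}\rceil$, and it would give order at least $m^{1/4}$. The true gain is bounded in both cases.

The example is a sum of the form (1) with independent random rank-$T$ matrices. Appendix C bounds its diagonal in all Kronecker bases simultaneously.

**Observation 2:** Any general explanation of a large concentration gain must use more than positivity, weight sharing and rank as low as $\lceil\theta_2d\rceil$.

### 4.3 LOW CONCENTRATION LIMITS DIAGONAL PRECONDITIONING

Anonymous (2027) use the ratio in a sufficient condition for good descent. It also gives a necessary condition for good conditioning.

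**Proposition 2** (Condition number). Let $H\succeq0$ be nonzero and $0<\lambda\le\mathrm{tr}(H)/d$. For every orthogonal $Q$ and positive definite diagonal $D$,

$$\mathrm{cond}\big(D^{1/2}(H^Q+\lambda I)D^{1/2}\big)\ge\frac1{2\rho_{\rm diag}(H^Q)^2}.$$

The proof, in Appendix A.2, uses the usual comparison with Jacobi scaling (see Jambulapati et al., 2020). With this damping, the examples behind Theorem 1 retain condition number at least $c/\theta_2$ under every Kronecker basis and diagonal scaling. For $T=m$, this is $cm^{3/2}$. The statement concerns a fixed preconditioner and is not an iteration lower bound for adaptive methods.

### 4.4 EXTENSION: SHARPNESS UNDER GAUSSIAN CURVATURE COUPLING

Theorem 4 of Anonymous (2027) treats $H=\mathbb E[xx^\top\otimes\Gamma(z)]$. Here $x=A^{1/2}\xi$, the vector $\xi$ is standard Gaussian, $z$ consists of $d_c$ orthonormal coordinates of $\xi$, and $\Gamma(z)\succeq0$ is measurable with finite nonzero mean. It assumes

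$$\mathbb E[|z|^2\Gamma(z)]\preceq\kappa_c\,\mathbb E[\Gamma(z)],\qquad s_A:=\|A\|_F^2/\|A\|^2>d_c.$$

It then bounds the relative off-diagonal norm $\varepsilon=(1-\rho_{\rm diag}^2)^{1/2}$ in the population SOAP basis by $(1+\sqrt2)\kappa_c/\sqrt{s_A-d_c}$.

**Theorem 4** (Matching example). For all integers $4\le p<n$, there is such a block with $A=I_n$, $d_c=\kappa_c=p$ and output width $m=O(p^2)$ for which every Kronecker basis satisfies

$$\rho_{\rm diag}^2\le\frac{\pi^2n+8p}{\pi^2n+4p(p-1)},\qquad \varepsilon\ge\frac14\min\Big\{1,\frac p{\sqrt n}\Big\}.$$

For $p\le\sqrt n$, this matches their bound up to a constant. If $p/\sqrt n\to\infty$, the best ratio tends to zero. Appendix D gives the construction.

**Observation 3:** The threshold $\kappa_c\asymp\sqrt{s_A}$ is a limit of Kronecker bases in this model. A different rule for selecting them cannot remove it.

## 5 CONCLUSION

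We determined the worst-case diagonal concentration available to Kronecker bases as a function of layer shape and weight sharing. The answer is sharp up to constants for rotation of the larger side alone, and in two of the three regimes for two-sided rotation. We have not removed the logarithmic gap in the third regime. The guarantees concern the bases specified in Theorem 2 and say nothing about the basis along a Muon trajectory. The examples are worst cases, so they are compatible with the gains measured on trained networks. Identifying the structure that produces those gains remains open.

## REFERENCES

N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4), 1986.

Anonymous. Toward a more favorable curvature structure: A basis perspective on matrix optimizers. Under review at ICLR, 2027.

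G. M. Bosyk, G. Bellomo, S. Zozor, M. Portesi, and P. W. Lamberti. Unified entropic measures of quantum correlations induced by local measurements. arXiv:1604.00329, 2016.

J.-F. Cardoso and A. Souloumiac. Jacobi angles for simultaneous diagonalization. *SIAM Journal on Matrix Analysis and Applications*, 17(1), 1996.

R. Eschenhagen, A. Immer, R. Turner, F. Schneider, and P. Hennig. Kronecker-factored approximate curvature for modern neural network architectures. *NeurIPS*, 2023.

T. George, C. Laurent, X. Bouthillier, N. Ballas, and P. Vincent. Fast approximate natural gradient descent in a Kronecker factored eigenbasis. *NeurIPS*, 2018.

K. Glashoff and M. M. Bronstein. Almost-commuting matrices are almost jointly diagonalizable. arXiv:1305.2135, 2013.

P. Hayden, D. Leung, and A. Winter. Aspects of generic entanglement. *Communications in Mathematical Physics*, 265, 2006.

R. Horodecki, P. Horodecki, and M. Horodecki. Quantum α-entropy inequalities: Independent condition for local realism? *Physics Letters A*, 210, 1996.

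A. Jambulapati, J. Li, C. Musco, A. Sidford, and K. Tian. Fast and near-optimal diagonal preconditioning. arXiv:2008.01722, 2020.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

B. Liu, R. Bansal, D. Morwani, N. Vyas, D. Alvarez-Melis, and S. M. Kakade. Adam or Gauss-Newton? A comparative study in terms of basis alignment and SGD noise. arXiv:2510.13680, 2025.

B. Lugherini and M. S. Hosseini. Algebraic decomposition of the Fisher matrix: Where Kronecker approximations lose information. arXiv:2612.20195, 2026.

A. Miranowicz, P. Horodecki, R. W. Chhajlany, J. Tuziemski, and J. Sperling. Analytical progress on symmetric geometric discord: Measurement-based upper bounds. arXiv:1209.2698, 2012.

D. Morwani, I. Shapira, N. Vyas, E. Malach, S. M. Kakade, and L. Janson. A new perspective on Shampoo's preconditioner. *ICLR*, 2025.

M. Piani, S. Gharibian, G. Adesso, J. Calsamiglia, P. Horodecki, and A. Winter. All nonclassical correlations can be activated into distillable entanglement. arXiv:1103.4032, 2011.

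B. M. Terhal and P. Horodecki. Schmidt number for density matrices. *Physical Review A*, 61, 2000.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

N. Vyas et al. SOAP: Improving and stabilizing Shampoo using Adam for language modeling. *ICLR*, 2025.

S. Wang, F. Zhang, J. Li, D. Bergemann, and Z. Yang. Why Muon outperforms Adam: A curvature perspective. arXiv:2606.04662, 2026.

## A PROOFS OF THE PROPOSITIONS

### A.1 Proof of Proposition 1

*Proof.* Write each matrix $\mathrm{Diag}(\pi_a)-\pi_a\pi_a^\top$ as a sum of terms $yy^\top$. The vector $J_ay$ is the gradient of the scalar $y^\top f_W$ on sample $a$. By the chain rule, its matrix form is a sum of at most $T$ outer products, one for each use of $W$. This gives (1).

Conversely, suppose (1) has $r$ terms, and write $G_k=\sum_{\tau=1}^Tc_{k\tau}x_{k\tau}^\top$. Use $r$ samples, where sample $k$ has input $(c_{k\tau},x_{k\tau})_\tau$ and logits

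$$\Big(2\sqrt r\sum_\tau c_{k\tau}^\top Wx_{k\tau},\ 0\Big).$$

At $W=0$, both class probabilities are $1/2$. The GN block is $r^{-1}\sum_k\frac14\cdot4r\,\mathrm{vec}(G_k)\mathrm{vec}(G_k)^\top=H$. □

### A.2 Proof of Proposition 2

*Proof.* Put $K=H^Q+\lambda I$, and let $\kappa$ be the condition number in question. After rescaling $D$, we have $D^{-1}\preceq K\preceq\kappa D^{-1}$. The diagonal entries of the first inequality give $D^{-1}\preceq\mathrm{Diag}(K)$. Therefore $H^Q\preceq\kappa\,\mathrm{Diag}(K)$. Taking the inner product with $H^Q\succeq0$ yields

$$\|H\|_F^2\le\kappa\big(\|\mathrm{Diag}(H^Q)\|_F^2+\lambda\,\mathrm{tr}H\big).$$

Finally, $\lambda\,\mathrm{tr}H\le(\mathrm{tr}H)^2/d\le\|\mathrm{Diag}(H^Q)\|_F^2$ by Cauchy–Schwarz. □

## B PROOFS OF THE GUARANTEES

### B.1 Proof of the inequality in Lemma 1

*Proof.* Choose $v_j$ successively to maximize $\max_iv^\top K_iv$ over unit vectors orthogonal to $v_1,\dots,v_{j-1}$. Put $h_{ij}=v_j^\top K_iv_j$ and $\mu_j=\max_ih_{ij}$. Let $P_j$ project onto $\mathrm{span}(v_j,\dots,v_n)$.

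The choice of $v_j$ gives $0\preceq P_jK_iP_j\preceq\mu_jI$ for every $i$. Consequently,

$$|P_jK_iv_j|^2=v_j^\top(P_jK_iP_j)^2v_j\le\mu_jh_{ij}.$$

Sum the squared entries of each $K_i$ in this basis, using symmetry:

$$\sum_i\|K_i\|_F^2=\sum_{i,j}\big(2|P_jK_iv_j|^2-h_{ij}^2\big)\le\sum_j\Big(2\mu_j\sum_ih_{ij}-\sum_ih_{ij}^2\Big).$$

For a coordinate vector $e\in\mathbb R^m$, the largest eigenvalue of $e\mathbf1^\top+\mathbf1e^\top$ is $1+\sqrt m$. Since $\mu_j$ is a coordinate of $(h_{ij})_i$,

$$2\mu_j\sum_ih_{ij}\le(1+\sqrt m)\sum_ih_{ij}^2.$$

Substitution proves the inequality. Its optimality is shown in Appendix C.2. □

### B.2 Proof of Theorem 2

*Proof of (1).* Fix $U$, and let $K_i=\sum_kG_k^\top u_iu_i^\top G_k\succeq0$. Then $h(u_i,v)=v^\top K_iv$. By (2) and Cauchy–Schwarz,

$$\|H\|_F^2=\sum_{k,l}\Big(\sum_iu_i^\top G_kG_l^\top u_i\Big)^2\le m\sum_{i,k,l}(u_i^\top G_kG_l^\top u_i)^2=m\sum_i\|K_i\|_F^2.\tag{3}$$

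Lemma 1 supplies $V$ with $\|H\|_F^2\le m^{3/2}S(U,V)$. □

*Proof of (2).* The matrix $G_kG_l^\top$ has rank at most $T$, so

$$\langle G_k,G_l\rangle^2=(\mathrm{tr}\,G_kG_l^\top)^2\le T\|G_kG_l^\top\|_F^2=T\langle G_k^\top G_k,G_l^\top G_l\rangle.$$

Summing gives $\|H\|_F^2\le T\|R\|_F^2$. If $V$ diagonalizes $R$, its eigenvalues are $\sum_ih_{ij}$. Hence $\|R\|_F^2\le mS(U,V)$. □

*Proof of (3).* There are three steps.

**Step 1: Choose the bases.** For $j=1,\dots,m$, choose unit vectors $u_j,v_j$ maximizing $h(u,v)$ subject to $u\perp u_1,\dots,u_{j-1}$ and $v\perp v_1,\dots,v_{j-1}$. Complete $V$ arbitrarily. The values $\mu_j=h_{jj}$ are nonincreasing. Work in these bases, and write $S=S(U,V)$.

Let $X$ be supported on rows and columns with indices at least $j$, where $j\le m$. Apply the triangle inequality for the seminorm defined by $H$ to a singular value decomposition of $X$. This gives

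$$\mathrm{vec}(X)^\top H\,\mathrm{vec}(X)\le\mu_j\Big(\sum_l\sigma_l(X)\Big)^2\le\mu_j\,\mathrm{rank}(X)\|X\|_F^2.\tag{4}$$

**Step 2: Split the entries by scale.** For $0\le a\le\lfloor\log_2m\rfloor$, let

$$\Omega_a=\{(i,j)\in[m]\times[n]:2^a\le\min(i,j)<2^{a+1}\}.$$

These sets partition the entries, and $|\Omega_a|\le2^{a+1}n$. The restriction of $G_k$ to $\Omega_a$ is a sum of two submatrices padded with zeros. One has at most $2^a$ rows and the other has at most $2^a$ columns. Its rank is therefore at most $q_a=2\min\{T,2^a\}$.

Put $t_a=\sum_{\Omega_a}h_{ij}$. This is the total squared Frobenius norm of the restrictions to $\Omega_a$. We have $\|H\|_F^2=\sum_k\mathrm{vec}(G_k)^\top H\,\mathrm{vec}(G_k)$. The triangle inequality, (4) and Cauchy–Schwarz now give

$$\|H\|_F^2\le\Big(\sum_a\sqrt{q_a\mu_{2^a}t_a}\Big)^2\le\Big(\sum_aq_a\Big)\Big(\sum_a\mu_{2^a}t_a\Big).\tag{5}$$

**Step 3: Bound the two sums.** Let $S_a=\sum_{\Omega_a}h_{ij}^2$, so that $t_a\le\sqrt{2^{a+1}nS_a}$ and $\sum_aS_a=S$. Monotonicity gives $\sum_a2^a\mu_{2^a}^2\le2\sum_j\mu_j^2\le2S$. Thus

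$$\sum_a\mu_{2^a}t_a\le\sqrt{2n}\cdot\sqrt{2S}\cdot\sqrt S=2\sqrt n\,S.$$

The powers $2^a\le T$ sum to at most $2T$, and at most $1+\log_2(m/T)$ other powers occur. Hence $\sum_aq_a\le2T\log_2(8m/T)$. Inserting both bounds in (5) proves the claim. □

## C THE RANDOM CONSTRUCTION

We use the following standard facts (see Vershynin, 2018).

- **Gaussian concentration.** If a set has standard Gaussian measure at least $1/2$, the points at distance greater than $t$ from it have measure at most $e^{-t^2/2}$. The expected maximum of $r$ functions that are 1-Lipschitz in a standard Gaussian vector exceeds their largest mean by at most $C\sqrt{\log r}$.
- **Chevet's inequality.** Let $\Xi$ be an $a\times b$ standard Gaussian matrix, and let $\varphi$ be a seminorm on $\mathbb R^b$ with $\varphi\le\ell|\cdot|$. For a standard Gaussian vector $\xi$,
$$\mathbb E\max_{|v|=1}\varphi(\Xi^\top v)\lesssim\mathbb E\varphi(\xi)+\ell\sqrt a.$$
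- **Operator norms.** $\Pr(\|\Xi\|>\sqrt a+\sqrt b+t)\le e^{-t^2/2}$.
- **Nets.** Every subset of the unit ball of a $q$-dimensional normed space contains a $1/2$-net with at most $5^q$ points.

### C.1 A uniform bound on the diagonal

We allow rectangular $V$ so that the construction can be padded with zero columns. The definition of $S(U,V)$ is unchanged.

**Lemma 2.** Let $1\le T\le m\le n\le m^2$ and $n'\ge n$. Suppose

$$\max\{n/m,\ nT^2/m^2\}\le s\le n,$$

and put $r=\lceil\sqrt{smn}/T\rceil$. There are $G_1,\dots,G_r\in\mathbb R^{m\times n}$ of rank at most $T$ for which (1) satisfies $\mathrm{tr}H\ge\frac12\sqrt{smn}$ and

$$S(I,V)\le Cs,\qquad S(U,V)\le C(s+m)$$

for all $U\in\mathcal O(m)$ and all $V\in\mathbb R^{n\times n'}$ with $VV^\top=I_n$.

*Proof.* If $m$ is below an absolute constant, take one rank-one matrix of squared Frobenius norm $\sqrt{smn}$, and let the others be zero. Then $S\le(\mathrm{tr}H)^2=smn\le m^3s$. We may therefore assume that $m$ is large.

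The assumptions give $\sqrt m\le r\le m^3$ and $\sqrt{smn}\le rT\le2\sqrt{smn}$. Let $A_k\in\mathbb R^{m\times T}$ and $B_k\in\mathbb R^{n\times T}$ be independent standard Gaussian matrices, and set

$$G_k=\frac{A_kB_k^\top}{\sqrt{mn}}.$$

An inner product of two independent standard Gaussian vectors in $\mathbb R^T$ has second moment $T$ and fourth moment $3T(T+2)\le9T^2$.

**Step 1: Define two auxiliary norms.** For an array $Y$ with fibres $Y_{ij}\in\mathbb R^r$, put $\|Y\|_{(p)}=(\sum_{i,j}|Y_{ij}|^p)^{1/p}$. Write $X=(G_k)_k$ and $X[U,V]=(U^\top G_kV)_k$. Then

$$S(U,V)=\|X[U,V]\|_{(4)}^4,\qquad \|X[U,V]\|_{(2)}=\|X\|_{(2)}.$$

We use the interpolation norm

$$N(Y)=\min_{Y=Y'+Y''}\big(s^{-1/4}\|Y'\|_{(4)}+m^{-1/2}\|Y''\|_{(2)}\big).$$

Define

$$N_U(X)=\max_{VV^\top=I_n}N(X[U,V]),\qquad M_u(X)=\max_{|v|=1}\Big(\sum_k(u^\top G_kv)^2\Big)^{1/2}.$$

Each is a seminorm in $X$, and also a seminorm in its subscript. For orthogonal $U$ and unit $u$,

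$$N_U(X)\le m^{-1/2}\|X\|_{(2)},\qquad M_u(X)\le\|X\|_{(2)}.\tag{6}$$

**Step 2: Control a fixed left basis.** For $b=(b_1,\dots,b_r)\in\mathbb R^{rT}$, define the seminorm

$$\varphi(b)=\Big(\sum_{i=1}^m\Big(\sum_k(A_kb_k)_i^2\Big)^2\Big)^{1/4}.$$

Let $B=[B_1,\dots,B_r]$ and $\Phi=\max_{|v|=1}\varphi(B^\top v)$. Put $Z=\Phi/(sm^2n)^{1/4}$. The columns of an admissible $V$ satisfy $|v_j|\le1$ and $\sum_j|v_j|^2=n$. Hence

$$S(I,V)=\frac{\sum_j\varphi(B^\top v_j)^4}{(mn)^2}\le sZ^4,\qquad N_I(X)\le Z,\qquad M_{e_1}(X)\le\frac\Phi{\sqrt{mn}}\le Z.\tag{7}$$

The last inequality uses $s\le n$.

Let $\ell=\max_k\|A_k\|_{2\to4}$. The triangle inequality in $\mathbb R^m$ gives

$$\varphi(b)^2\le\sum_k\|A_kb_k\|_4^2\le\ell^2|b|^2.$$

Chevet's inequality gives $\mathbb E\|A_k\|_{2\to4}\lesssim m^{1/4}+\sqrt T$. This norm is 1-Lipschitz in $A_k$, and $r\le m^3$, so also $\mathbb E\ell\lesssim m^{1/4}+\sqrt T$.

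For an independent standard Gaussian $\xi$, Minkowski's inequality gives

$$\mathbb E\varphi(\xi)^4\le m(3rT)^2\le36sm^2n.$$

Apply Chevet's inequality to $B$ conditionally on the $A_k$, and then average:

$$\mathbb E\Phi\lesssim(sm^2n)^{1/4}+(mn^2)^{1/4}+(T^2n^2)^{1/4}\lesssim(sm^2n)^{1/4}.$$

The last step uses the two lower bounds on $s$. By Markov's inequality, $\Pr(Z\le C_0)\ge3/4$ for an absolute constant $C_0$.

**Step 3: Pass to all left bases.** Let $\mathcal E$ be the event that $\|A_k\|\le3\sqrt m$ and $\|B_k\|\le3\sqrt n$ for every $k$. Its complement has probability at most $2re^{-m/2}\le1/8$. The identity

$$AB^\top-A'B'^\top=(A-A')B^\top+A'(B-B')^\top$$

shows that, on $\mathcal E$, the map from the Gaussian entries to $X$ is $5/\sqrt m$-Lipschitz in $\|\cdot\|_{(2)}$. By (6), $N_U$ and $M_u$ have Lipschitz constants at most $5/m$ and $5/\sqrt m$ on $\mathcal E$.

Fix an orthogonal $U$ and a unit vector $u$. By rotation invariance of the $A_k$ and (7), each of $\mathcal E\cap\{N_U\le C_0\}$ and $\mathcal E\cap\{M_u\le C_0\}$ has probability at least $1/2$. Gaussian concentration, at distances $2m$ and $2\sqrt m$ respectively, gives

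$$\Pr(\mathcal E\cap\{N_U>C_0+10\})\le e^{-2m^2},\qquad \Pr(\mathcal E\cap\{M_u>C_0+10\})\le e^{-2m}.$$

Take $1/2$-nets of $\mathcal O(m)$ in operator norm and of the unit sphere. They have at most $5^{m^2}$ and $5^m$ points. Since $5<e^2$, the probability that $\mathcal E$ holds and either bound fails at a net point tends to zero as $m\to\infty$.

The operator-norm unit ball is the convex hull of $\mathcal O(m)$. Therefore $N_E\le\|E\|\max_{U\in\mathcal O(m)}N_U$ for every $m\times m$ matrix $E$. Approximating a maximizer by a net point shows that $\max_UN_U$ is at most twice its maximum on the net. The same holds for $M_u$. Thus, on $\mathcal E$ and outside the exceptional event,

$$\max_{U\in\mathcal O(m)}N_U(X)\le C_1,\qquad \max_{|u|=1}M_u(X)\le C_1,\qquad C_1=2(C_0+10).\tag{8}$$

**Step 4: Control the trace.** The variables $\|G_k\|_F^2$ are independent, with mean $T$ and second moment at most $9T^2$. Chebyshev's inequality gives

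$$\Pr(\mathrm{tr}H<rT/2)\le36/r\le36/\sqrt m.$$

For large $m$, the total failure probability in Steps 2–4 is at most $3/8+o(1)$. Fix an outcome satisfying $Z\le C_0$, (8) and $\mathrm{tr}H\ge rT/2$. The trace bound and the bound on $S(I,V)$ follow.

**Step 5: Combine the two norms.** Let $Y=X[U,V]$. By (8), every fibre satisfies $|Y_{ij}|\le C_1$. Also $Y=Y'+Y''$ with $\|Y'\|_{(4)}\le C_1s^{1/4}$ and $\|Y''\|_{(2)}\le C_1\sqrt m$. For each fibre, either $|Y_{ij}|\le2|Y'_{ij}|$ or $|Y_{ij}|\le2|Y''_{ij}|$. Hence

$$|Y_{ij}|^4\le16|Y'_{ij}|^4+4C_1^2|Y''_{ij}|^2.$$

Summing gives $S(U,V)\le16C_1^4s+4C_1^4m$. □

### C.2 Proofs of Theorems 1 and 3, and optimality in Lemma 1

*Proof of Theorem 1.* The lower bounds follow from Theorem 2, since its first two parts allow $U=I$.

For the upper bounds, first suppose $n\le m^2$. For $a\in\{1,2\}$, put $s_a=\theta_a^2T^2mn$. Explicitly,

$$s_1=\max\{nT^2/m^2,\ n/m\},\qquad s_2=\max\{s_1,\ m\}.$$

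Both values are admissible in Lemma 2. Apply it with $s=s_a$, so that $r=\lceil\theta_amn\rceil\le2\theta_amn$. Since $\mathrm{rank}H\le r$,

$$\|H\|_F^2\ge\frac{(\mathrm{tr}H)^2}r\ge\frac{s_a}{8\theta_a}.$$

For $a=1$, the lemma gives $S(I,V)\le Cs_1$. For $a=2$, it gives $S(U,V)\le Cs_2$, because $s_2\ge m$. Equation (2) now yields $\rho_a^2\le C\theta_a$.

For a larger dimension $n'>m^2$, apply Lemma 2 with $n=m^2$ and pad each $G_k$ with zero columns. This preserves its rank and $\|H\|_F$. The first $n$ rows of any matrix in $\mathcal O(n')$ form an admissible $V$, so the bounds on $S$ persist. Both rates $\theta_a$ take the same value at $n'$ as at $m^2$. □

*Proof of Theorem 3.* Use the preceding example with $a=2$ and $n'=n$. Its rank is at most $\lceil\theta_2d\rceil$, and

$$S(U,V)\le Cs_2\le4C(\mathrm{tr}H)^2/d.$$

This proves the first inequality. The second is Cauchy–Schwarz applied to the diagonal of $H^Q$. □

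*Optimality in Lemma 1.* Use the example with $a=1$ and $T=m=n$. Form the matrices $K_i$ of (3) with $U=I$. Every orthogonal $V$ satisfies

$$\sum_{i,j}(v_j^\top K_iv_j)^2=S(I,V)\le Cm^{-3/2}\|H\|_F^2\le Cm^{-1/2}\sum_i\|K_i\|_F^2.\qquad\square$$

## D PROOF OF THEOREM 4

*Proof.* **Step 1: Construct the block.** Choose a set $\Sigma\subset\{-1,1\}^p$ such that any four distinct coordinates of a uniform element are independent and unbiased. Such a set exists with $m=|\Sigma|=O(p^2)$ (Alon et al., 1986). Index the output coordinates by $\Sigma$.

Let $x\sim N(0,I_n)$, and let $z$ be its first $p$ coordinates. Define $\Gamma(z)=e_\sigma e_\sigma^\top$ if $\mathrm{sign}(z)=\sigma\in\Sigma$, and $\Gamma(z)=0$ otherwise. Signs and magnitudes are independent, so

$$\mathbb E\Gamma=2^{-p}I_m,\qquad \mathbb E[|z|^2\Gamma]=p\,\mathbb E\Gamma.$$

The assumptions hold with $s_A=n$ and $d_c=\kappa_c=p$. Using $\mathbb E|x_1|=\sqrt{2/\pi}$, we obtain

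$$H=2^{-p}\sum_{\sigma\in\Sigma}K_\sigma\otimes e_\sigma e_\sigma^\top,\qquad K_\sigma=I_n+\frac2\pi\big[(\sigma\sigma^\top-I_p)\oplus0\big].$$

In particular,

$$\|H\|_F^2=4^{-p}m\Big(n+\frac{4p(p-1)}{\pi^2}\Big).\tag{9}$$

**Step 2: Bound the diagonal.** Fix orthogonal $U$ and $V$. For a unit vector $v$,

$$h(u_i,v)=2^{-p}\sum_\sigma U_{\sigma i}^2\,v^\top K_\sigma v.$$

The matrix $(U_{\sigma i}^2)$ is doubly stochastic. By Jensen's inequality,

$$\sum_ih(u_i,v)^2\le4^{-p}m\,\mathbb E_\sigma(v^\top K_\sigma v)^2.$$

Write $v(a)$ for the coordinates of $v$. Four-wise independence gives

$$\mathbb E_\sigma(v^\top K_\sigma v)^2=1+\frac8{\pi^2}\sum_{\substack{a,b\le p\\a\ne b}}v(a)^2v(b)^2\le1+\frac8{\pi^2}\sum_{a\le p}v(a)^2.$$

Summing over the columns of $V$ yields $S(U,V)\le4^{-p}m(n+8p/\pi^2)$. Division by (9) proves the bound on $\rho_{\rm diag}^2$. Since $p\ge4$,

$$\varepsilon^2\ge\frac{4p(p-3)}{\pi^2n+4p(p-1)}\ge\frac{p^2}{\pi^2n+4p^2}\ge\frac1{14}\min\Big\{1,\frac{p^2}n\Big\}.$$

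Taking square roots completes the proof. □
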